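# The Price of an Unknown Rank in Matrix Completion using Sums of Outer Products

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rank-one matrix completion methods avoid choosing a rank by adding one outer product per iteration and freezing part of each earlier term. We determine the worst-case cost of this freezing, over all data, observation patterns and rules for selecting the terms. If one factor of each term is frozen, then $4k$ terms suffice to match the observed residual of any given rank-$k$ fit, for all $k$ at once, provided the fixed-rank fits are available. No smaller constant works, even if the residual may be larger by any fixed factor. The constant is the same whether a method refits scalar weights, refits all right factors as in adaptive rank-one matrix completion (AROMC), or chooses for each term which factor to refit. If nothing is refitted, the sharp constant is $3+2\sqrt2$. Randomization lowers these constants to $e$ and $3.591\ldots$. One family of noise-free instances with designed observation patterns gives all the lower bounds. These instances are very large, so we also give explicit $n\times n$ instances that force the ratio $e-O(1/\log n)$ on every method that freezes its left factors.**

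***Index Terms*—Low-rank matrix completion, rank-one approximation, basis vector, lower bound, online bidding**

## I. Introduction

Matrix completion fits a low-rank matrix to a set of observed entries, and the appropriate rank is seldom known beforehand. With complete data this causes no difficulty, because the partial sums of the singular value decomposition (SVD) are optimal at all ranks simultaneously [2]. With missing entries, optimal fits of different ranks need not be nested, and stepwise fitting can be suboptimal [3], [4].

One response is to solve a separate problem for each rank, for instance by proximal alternating minimization (PAM) [5]. The fixed-rank problem is NP-hard in general, and its infimum need not be attained [6].

The other response is to grow a single sum of outer products. Deflation never alters a term once it is added. Orthogonal rank-one matrix pursuit (OR1MP) and its economic variant EOR1MP [7] revise the scalar weights of the terms, and the method of [8] revises a core matrix between frozen left and right factors. Wang, Li, So and Zoubir [1] go further with adaptive rank-one matrix completion (AROMC), which freezes only the left factors. They state that its residual lies between those of PAM and OR1MP, but do not bound the gap to PAM. Other guarantees for greedy methods involve a restricted condition number [9] or the norm of the comparison matrix [10].

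These analyses concern particular selection rules. They leave open whether a better rule, or still more freedom to refit, could close the gap to a method that knows the rank.

In this paper, we answer this question in the worst case. Our main contributions are as follows:

1) We construct an incomplete matrix on which any accurate fits of moderate rank, one for each target rank, contain a subsequence whose sums and differences all have large rank (Theorem 1).
2) We deduce the optimal worst-case iteration counts for four kinds of refitting (Theorems 2 and 3). Refitting scalar weights improves the best ratio from $3+2\sqrt2$ to $4$. Refitting whole factors, on either side, improves it no further.
3) For methods that freeze their left factors, we obtain the ratio $e-o(1)$ on explicit matrices of size polynomial in the rank (Theorem 4).

Section II defines the problem and reviews related works. Section III presents the construction, Section IV states the results, and Section V concludes. The proofs are in the Appendix.

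## II. Preliminaries

### A. Notations

We write $[n]=\{1,\dots,n\}$, and $\mathbb 1[\cdot]$ is an indicator. For a set $\Omega$ of observed positions, $\|A\|_\Omega^2=\sum_{(i,j)\in\Omega}A_{ij}^2$. The *residual* of a fit $M$ to the data $X$ is $\|X-M\|_\Omega$. This is the error compared in Theorems 2 and 3 of [1].

A *path* is a sequence of matrices $M_0=0,M_1,M_2,\dots$ with

$$M_p=\sum_{i=1}^p u_i^{(p)}\big(v_i^{(p)}\big)^T. \tag{1}$$

Zero terms are allowed, so an algorithm that stops also defines a path. We consider four classes $\mathcal D\subset\mathcal W\subset\mathcal A\subset\mathcal E$:

- $\mathcal D$ (deflation): neither factor of term $i$ depends on $p$.
- $\mathcal W$ (weights): term $i$ is $\alpha_i^{(p)}u_iv_i^T$ with a scalar $\alpha_i^{(p)}$, as in OR1MP and EOR1MP.
- $\mathcal A$ (AROMC): $u_i^{(p)}$ does not depend on $p$, and $v_i^{(p)}$ is arbitrary.
- $\mathcal E$ (either factor): for each $i$, at least one of the two factors does not depend on $p$.

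A *benchmark* is a list $Y_1,\dots,Y_r$ with $\operatorname{rank}Y_k\le k$ and nonincreasing residuals. The outputs of any fixed-rank solver become a benchmark when each $Y_k$ is replaced by the best of $Y_1,\dots,Y_k$. For $C\ge1$, the *matching times* of a path are

$$\tau_k=\min\{p:\ \|X-M_p\|_\Omega\le C\|X-Y_k\|_\Omega\},\qquad k\in[r], \tag{2}$$

with $\min\emptyset=\infty$. They are nondecreasing in $k$. The *ratio* of a path is $\max_k\tau_k/k$, and that of a random path is $\max_k\mathrm E\,\tau_k/k$. With complete data, the SVD has ratio at most one.

### B. Related Works

A *schedule* is a sequence of integers $0=b_0<b_1<\dots<b_s=r$. Throughout, we put $k_j=b_{j-1}+1$. For $\gamma\in\{0,1\}$, the cost of the schedule at $k\in[r]$ is

$$\Phi_\gamma(k)=\sum_{j:\,k_j\le k}(b_j+\gamma b_{j-1}). \tag{3}$$

For $\gamma=0$ this is *online bidding*: one pays for successive bids until a bid reaches the unknown value $k$. Its optimal ratios are $4$ and, with randomization, $e$ [11]. The constants for $\gamma=1$ are familiar from minimum latency problems [12], [13].

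The closest earlier work is that of Chrobak, Kenyon, Noga and Young [11], who show that incremental $k$-median with extra facilities is equivalent to online bidding. We take from them the plan of reducing to bidding, and our upper bounds adapt their argument. Their lower bound forces a solution to contain one of finitely many disjoint sets of facilities. Matrix completion needs a different argument, because fits form a continuum, may be arbitrarily large at unobserved positions, and may share either left or right factors. Supplying that argument is our contribution.

Recent work on low-rank approximation studies the failure of sequential fitting for worst-case objectives [14] and the changes needed to maintain a subspace as rows arrive [15]. To our knowledge, sharp bounds on the ratio defined above were not previously known.

## III. Proposed Construction

Fix $r\ge1$ and $C\ge1$, and set

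$$\delta=\frac1{5r^3},\qquad \epsilon=\delta^{r^3+2}.$$

We first build a pattern whose entries are divided into $r$ stages. We then sample later stages more sparsely, so that a fit competing with rank $k$ must respect the first $k$ stages.

By Ramsey's theorem [16], there is an $N$ such that every coloring of the $r$-subsets of $[N]$ with $(r^3+1)2^{r^3}$ colors has a set of size $2r-1$ whose $r$-subsets all have the same color.

The rows of the pattern are the pairs $(T,i)$, where $T=\{t_0>t_1>\dots>t_{r-1}\}\subset[N]$ and $i\in[r]$. The columns are the pairs $(l,c)\in[N]\times[r]$. We call $i$ and $c$ the *levels* of the row and column. Table I lists the specified entries, and $\mathcal S$ denotes the set of their positions.

TABLE I: Specified entries in row $(T,i)$ and column $(l,c)$.

| Type | Position | Target | Stage |
|---|---|---|---|
| (a) | $l=t_0$ | $1$ | $\max(i,c)$ |
| (b) | $l>t_0$ | $0$ | $1$ |
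| (c) | $l=t_d$ with $1\le d<\max(i,c)$ | $0$ | $1$ |

For $\theta>0$ and $k\in[r]$, define

$$B_k\big((T,i),(l,c)\big)=\mathbb 1[i\le k]\,\mathbb 1[c\le k]\;\theta^{\,l-t_0}\prod_{d=1}^{k-1}\frac{l-t_d}{t_0-t_d}. \tag{4}$$

The factor $\theta^{l-t_0}$ makes a triangle of entries nearly zero at no cost in rank, as in the non-attainment example of [6].

Next, set

$$\beta=\frac1{r|\mathcal S|},\qquad \mu=\frac{\epsilon^2\beta}{5C^2|\mathcal S|}.$$

Replace every row and column by $L$ copies, so that each position becomes an $L\times L$ block. In a block of stage $k$, observe the set $\Gamma$ supplied by Proposition 3 below with $D=r^2+1$ and $\pi=\mu^k$. Here $L$ is large enough for all $k\in[r]$. Unspecified blocks are not observed. This defines $\Omega$.

Let $Y_k$ be $B_k$ with its rows and columns copied in the same way, and let $X=Y_r$. Finally, choose $\theta$ sufficiently small, as described in Appendix D.

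## IV. Theoretical Analysis

We first establish the properties of the construction, then compare the four classes, and finally consider the size of the instances.

### A. Basic Properties

**Proposition 1.** *The matrix $B_k$ has rank at most $k$. As $\theta\to0$, its specified entries of stage at most $k$ tend to their targets. Its other specified entries are zero.*

The next proposition is the main step. It places no bound on the unspecified entries.

**Proposition 2.** *Let $Z_1,\dots,Z_r$ be real matrices indexed like the pattern. Suppose $Z_k$ is within $\epsilon$ of the target at every specified entry of stage at most $k$. Then there is a schedule such that*

$$\operatorname{rank}\Big(\sum_{j=1}^s\lambda_jZ_{k_j}\Big)\ge\sum_{j=1}^s|\lambda_j|\,b_j\qquad\text{for all }\lambda\in\{-1,0,1\}^s. \tag{5}$$

To pass from stages to an observation pattern, we count sign patterns, following Srebro, Alon and Jaakkola [19].

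**Lemma 1.** *(Warren's bound) [17], [18] A list of $K\ge\nu$ real polynomials of degree at most $d$ in $\nu$ variables has at most $(8edK/\nu)^\nu$ sign patterns in $\{-,0,+\}^K$.*

**Proposition 3.** *Fix an integer $D\ge1$ and $\epsilon,\beta,\pi\in(0,1]$. For all large $L$, there is a set $\Gamma\subset[L]^2$ with $|\Gamma|\le2\pi L^2$ and the following property. If an $L\times L$ matrix of rank at most $D$ has at least $\beta L^2$ entries of modulus greater than $\epsilon$, then at least $\beta\pi L^2/2$ of them lie in $\Gamma$.*

**Theorem 1.** *For every $r\ge1$ and $C\ge1$, Section III yields a matrix $X$ of rank at most $r$, a set $\Omega$ and a benchmark with the following property. If $Z_1,\dots,Z_r$ have rank at most $r^2$ and*

$$\|X-Z_k\|_\Omega\le C\|X-Y_k\|_\Omega\qquad(k\in[r]),$$

*then (5) holds for some schedule.*

### B. Comparison of Iteration Counts

**Theorem 2.** *(i) For any data, observation pattern, benchmark and schedule, and with $C=1$, there is a path in $\mathcal W$ with $\tau_k\le\Phi_0(k)$ for all $k\in[r]$. There is also a path in $\mathcal D$ with $\tau_k\le\Phi_1(k)$ for all $k\in[r]$.*

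*(ii) On the instance of Theorem 1, every path in $\mathcal E$ has a schedule with $\tau_k\ge\Phi_0(k)$ for all $k\in[r]$. Every path in $\mathcal D$ has a schedule with $\tau_k\ge\Phi_1(k)$ for all $k\in[r]$.*

Thus the worst case is exactly the scheduling problem (3), for each $r$ and each $C$. Define

$$\rho_\gamma=\min_{q>1}\frac{q(q+\gamma)}{q-1}=\big(1+\sqrt{1+\gamma}\big)^2,\qquad \bar\rho_\gamma=\min_{q>1}\frac{q+\gamma}{\ln q}. \tag{6}$$

TABLE II: Optimal worst-case ratios.

| Class | What is refitted | Deterministic | Randomized |
|---|---|---|---|
| $\mathcal D$ | nothing | $\rho_1=3+2\sqrt2$ | $\bar\rho_1=3.591\ldots$ |
| $\mathcal W$ | scalar weights | $\rho_0=4$ | $\bar\rho_0=e$ |
| $\mathcal A$ | all right factors | $4$ | $e$ |
| $\mathcal E$ | one chosen factor per term | $4$ | $e$ |

**Theorem 3.** *Let $\rho$ be an entry of Table II, and consider paths of the corresponding class and kind.*

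*(i) For any data, observation pattern and benchmark, some path has ratio at most $\rho$ with $C=1$.*

*(ii) For every $\rho'<\rho$ there is an $r$ such that, for every $C\ge1$, every path on the instance of Theorem 1 has ratio greater than $\rho'$.*

**Remark 1.** Every run of AROMC is a path in $\mathcal A$, whatever its initialization, inner solver or stopping rule. Hence, for every $C$, there is a noise-free instance on which each run has a rank $k$ with

$$\|X-M_p\|_\Omega>C\|X-Y_k\|_\Omega\qquad\text{for all }p\le3.99k.$$

Unlimited computation and knowledge of the missing entries do not help. If $k$ were known, $k$ terms would suffice. So the loss comes from freezing factors before the rank is chosen.

**Remark 2.** The upper bounds use the benchmark matrices and assert nothing about computing them efficiently. The lower bounds are worst-case statements, and assert nothing about incoherent matrices sampled independently at random.

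The lower bounds do extend to typical masks if the data may depend on the mask. At any fixed sampling rate in $(0,1)$, an $n\times n$ Bernoulli mask contains our mask as a submatrix with probability tending to one, since disjoint diagonal blocks give independent trials. Pad $X$ and the $Y_k$ with zeros. Restricting a path to the submatrix preserves its class and cannot increase its residuals, so Theorem 3(ii) carries over.

### C. Size of the Instances

Ramsey's theorem makes the instance of Section III very large. For the class of AROMC, a smaller construction already forces the ratio $e$ in the limit.

**Theorem 4.** *For every $r\ge1$ and $C\ge1$, there are an $r^3\times r^3$ matrix of rank at most $r$, an observation pattern and a benchmark on which every deterministic or random path in $\mathcal A$ has ratio at least*

$$e\cdot\frac r{r+1}\cdot\frac{\ln r-2}{\ln r+1}.$$

## V. Conclusion

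We have found the worst-case number of outer products that a rank-adaptive method needs in order to match fixed-rank fits on the observed entries. The optimal ratio is $3+2\sqrt2$ without refitting. It is $4$ with the refitting of OR1MP, with that of AROMC, and with a free choice of the factor to refit. A deterministic method with a better ratio must therefore revise both factors of some earlier term. We do not know whether the deterministic constants can be approached on matrices whose size is a fixed polynomial in the rank.

## Appendix

### A. Proof of Proposition 1

Each row of $B_k$ is a linear combination of the $k$ vectors $(l,c)\mapsto\mathbb 1[c\le k]\,\theta^ll^d$ with $0\le d<k$. This gives the rank bound.

An entry of type (a) equals $\mathbb 1[\max(i,c)\le k]$. An entry of type (b) is $O(\theta)$. An entry of type (c) is zero: either $\max(i,c)>k$, or $d\le k-1$ and the product in (4) vanishes. ∎

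### B. Proof of Proposition 2

We find a nearly block-diagonal submatrix of the required order and show that it is invertible.

*Step 1: the schedule.* For each $r$-subset $T$, consider the $r^3$ numbers

$$F_k^T(i,c)=Z_k\big((T,i),(t_0,c)\big),\qquad k,i,c\in[r].$$

For some $h\in[r^3+1]$, none of their moduli lies in $(\delta^{h+1},\delta^h]$. Call $(k,i,c)$ *large* if $|F_k^T(i,c)|>\delta^h$, and *small* otherwise. Small entries have modulus at most $\delta^{h+1}$, and also $\epsilon\le\delta^{h+1}$.

Color $T$ by $h$ and its set of large triples. By the choice of $N$, there are integers $\eta_{2-r}<\dots<\eta_r$ whose $r$-subsets all have the same color. We use this $h$ and these large triples from now on. For $\sigma\in[r]$, put

$$T_\sigma=\{\eta_\sigma,\eta_{\sigma-1},\dots,\eta_{\sigma-r+1}\}.$$

Let $b(k)$ be the greatest value of $\max(i,c)$ over the large triples $(k,i,c)$. Since $F_k^T(k,k)\ge1-\epsilon>\delta^h$, we have $b(k)\ge k$. Starting from $b_0=0$, define $k_j=b_{j-1}+1$ and $b_j=b(k_j)$ until $b_s=r$. For each $j$, choose a large triple $(k_j,i_j,c_j)$ with $\max(i_j,c_j)=b_j$. For every $T=T_\sigma$ we then have

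$$\begin{aligned}|F_{k_j}^T(i,c)-1|&\le\delta^{h+1}&&\text{if }\max(i,c)\le k_j,\\ |F_{k_j}^T(i,c)|&\le\delta^{h+1}&&\text{if }\max(i,c)>b_j.\end{aligned} \tag{7}$$

*Step 2: the submatrix.* Fix $\lambda\ne0$ with support $J$, and put $Z=\sum_j\lambda_jZ_{k_j}$. For each integer $a$ with $1\le a\le\max_{j\in J}b_j$, write

$$J_a=\{j\in J:b_j\ge a\}=\{j_1<\dots<j_q\}.$$

Block $a$ will use

$$\text{row levels }\ i_{j_1},k_{j_2},\dots,k_{j_q},\qquad\text{column levels }\ c_{j_1},k_{j_2},\dots,k_{j_q}.$$

Both lists are strictly increasing, because $k_{j'}>b_j$ whenever $j'>j$. If $i_{j_1}=b_{j_1}$, call $a$ a *row block*. All its row levels are then at least $a$. Otherwise call $a$ a *column block*. All its column levels are then at least $a$.

Arrange the blocks in a list by inserting $a=1,2,\dots$ in turn, row blocks at the right end and column blocks at the left end. Let $\sigma(a)\in[r]$ be the final position of $a$. Blocks $1,\dots,a$ occupy consecutive positions, so

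$$|\sigma(a)-\sigma(a')|<\max(a,a'). \tag{8}$$

Give block $a$ the rows $(T_{\sigma(a)},i)$ and the columns $(\eta_{\sigma(a)},c)$ at its listed levels. Together these select a square submatrix of $Z$ of order

$$\sum_a|J_a|=\sum_{j\in J}b_j\le r^2.$$

*Step 3: entries outside the diagonal blocks.* Take a row of block $a$ with level $i$, and a column of block $a'\ne a$ with level $c$. If $\sigma(a')>\sigma(a)$, their entry has type (b).

Otherwise put $d=\sigma(a)-\sigma(a')\ge1$, so that the column index is the element $t_d$ of $T_{\sigma(a)}$. If $a>a'$, then $a$ was inserted on the right, so $i\ge a$. If $a'>a$, then $a'$ was inserted on the left, so $c\ge a'$. In both cases (8) gives $d<\max(i,c)$, and the entry has type (c).

Hence every such entry has modulus at most $\epsilon$ in every $Z_k$.

*Step 4: the diagonal blocks.* Consider block $a$, with $J_a$ as above. Let $e_{\le x}\in\mathbb R^q$ be the indicator vector of $[x]$. By (7), up to an error of at most $\delta^{h+1}$ per entry, the restriction of $Z_{k_j}$ to the block is:

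- zero if $j\in J\setminus J_a$, because every entry of the block has $\max(i,c)\ge a>b_j$;
- $f\,e_{\le1}e_{\le1}^T$ for some $f$ with $|f|>\delta^h$, if $j=j_1$;
- $e_{\le x}e_{\le x}^T$ if $j=j_x$ with $x\ge2$.

Let $\Delta=[e_{\le1},\dots,e_{\le q}]$. Apart from these errors, the block of $Z$ is

$$\Delta\,\operatorname{diag}(\lambda_{j_1}f,\lambda_{j_2},\dots,\lambda_{j_q})\,\Delta^T. \tag{9}$$

The matrix $\Delta^{-1}$ is bidiagonal with nonzero entries $\pm1$, so its spectral norm is at most $2$. The smallest singular value of (9) is therefore at least $\delta^h/4$.

The whole submatrix differs from the direct sum of the matrices (9) by at most $r\delta^{h+1}$ per entry. This difference has spectral norm at most $r^3\delta^{h+1}=\delta^h/5$. The submatrix is thus invertible, which proves (5). ∎

### C. Proof of Proposition 3

Write the matrix as $UV^T$ with $U,V\in\mathbb R^{L\times D}$. Its set of entries of modulus greater than $\epsilon$ is determined by the signs of the $L^2$ polynomials $(UV^T)_{xy}^2-\epsilon^2$. These have degree four in $2DL$ variables. By Lemma 1, at most $\exp(O(DL\log L))$ sets arise.

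Include each position in $\Gamma$ independently with probability $\pi$. By the Chernoff bound, a fixed set of size at least $\beta L^2$ has fewer than $\beta\pi L^2/2$ elements in $\Gamma$ with probability at most $\exp(-\beta\pi L^2/8)$. Also, $|\Gamma|>2\pi L^2$ has probability at most $\exp(-\pi L^2/3)$. For large $L$, the union of these events has probability less than one. ∎

### D. Proof of Theorem 1

Let $P$ hold the targets on $\Omega$, and let $n_k$ count the observed entries of stage greater than $k$. Then $n_k\le2|\mathcal S|\mu^{k+1}L^2$. By Proposition 1, as $\theta\to0$,

$$\|X-P\|_\Omega\to0,\qquad\|X-Y_k\|_\Omega\to\sqrt{n_k}.$$

Each $\Gamma$ is nonempty, by Proposition 3 applied to a constant matrix. So the $n_k$ strictly decrease, and the $Y_k$ form a benchmark for small $\theta$.

The choice of $\mu$ gives $C^2n_k\le\frac25\epsilon^2\beta\mu^kL^2$. We may therefore fix $\theta$ so small that, for all $k\in[r]$,

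$$\big(C\|X-Y_k\|_\Omega+\|X-P\|_\Omega\big)^2<\tfrac12\epsilon^2\beta\mu^kL^2.$$

By the triangle inequality, matrices $Z_k$ as in the theorem satisfy

$$\|Z_k-P\|_\Omega^2<\tfrac12\epsilon^2\beta\mu^kL^2. \tag{10}$$

Consider a specified block of stage at most $k$. On this block, $Z_k$ minus the constant target has rank at most $r^2+1$. If at least $\beta L^2$ of its entries had modulus greater than $\epsilon$, then at least $\beta\mu^kL^2/2$ of them would be observed, contradicting (10). So the fraction of such entries is less than $\beta$.

Now choose one copy of each row and column of the pattern, independently and uniformly. There are at most $r|\mathcal S|=1/\beta$ pairs consisting of an index $k$ and a block of stage at most $k$. By the union bound, some choice yields submatrices of $Z_1,\dots,Z_r$ that satisfy the hypothesis of Proposition 2. Inequality (5) holds for these submatrices, and hence for the full matrices. ∎

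### E. Proof of Theorem 2

(i) Write each $Y_{b_j}$ as a sum of $b_j$ outer products, and put $Y_0=0$.

For $\mathcal W$, add the terms of $Y_{b_1},Y_{b_2},\dots$ in order. When the terms of $Y_{b_j}$ are complete, give all earlier terms weight zero.

For $\mathcal D$, pass from $Y_{b_{j-1}}$ to $Y_{b_j}$ by adding the negatives of the $b_{j-1}$ old terms and then the $b_j$ new terms.

For $b_{j-1}<k\le b_j$, these paths reach $Y_{b_j}$ at times $\Phi_0(k)$ and $\Phi_1(k)$, respectively. The residual of $Y_{b_j}$ is at most that of $Y_k$.

(ii) Put $Z_k=M_{\tau_k}$ if $\tau_k\le r^2$, and $Z_k=X$ otherwise. Theorem 1 supplies a schedule. Every schedule has $\Phi_\gamma(k)\le r+r(r-1)=r^2$, so only indices with $\tau_k\le r^2$ need attention. Fix such a $k$, with $b_{j-1}<k\le b_j$. Then $Z_{k_1},\dots,Z_{k_j}$ are iterates of the path at nondecreasing times, none later than $\tau_k$.

In class $\mathcal E$, each term keeps one factor, so every linear combination of $M_0,\dots,M_p$ has rank at most $p$. By (5),

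$$\tau_k\ge\operatorname{rank}(Z_{k_1}+\dots+Z_{k_j})\ge b_1+\dots+b_j=\Phi_0(k).$$

In class $\mathcal D$, we have $\operatorname{rank}(M_p-M_{p'})\le p-p'$ for $p\ge p'$. By (5), $\tau_{k_1}\ge b_1$ and

$$\tau_{k_i}-\tau_{k_{i-1}}\ge\operatorname{rank}(Z_{k_i}-Z_{k_{i-1}})\ge b_i+b_{i-1}\qquad(2\le i\le j).$$

Summing gives $\tau_k\ge\Phi_1(k)$. ∎

### F. Proof of Theorem 3

By Theorem 2, it remains to optimize schedules. The case $\gamma=0$ is in [11]. We give standard bidding arguments that cover both values of $\gamma$.

*Upper bounds.* Fix $q>1$ and $\xi\in[0,1)$. Use the distinct values of $\min(r,\lfloor q^{i+\xi}\rfloor)$, $i\ge0$, as $b_1,b_2,\dots$. Let $x$ be the least number $q^{i+\xi}$ that is at least $k$. Then

$$\Phi_\gamma(k)\le x+(1+\gamma)\frac{x}{q-1}=x\,\frac{q+\gamma}{q-1}.$$

We always have $x<qk$. For uniform $\xi$, we have $\mathrm E\,x=k(q-1)/\ln q$. Optimizing $q$ gives (6).

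*Deterministic lower bound.* Suppose that for every $r$ some schedule satisfies $\Phi_\gamma(k)\le\rho'k$ on $[r]$. Since $b_{j+1}\le\rho'(b_j+1)$, each initial segment has finitely many continuations by one term. By König's lemma, there is an infinite increasing sequence with

$$b_{j+1}+(1+\gamma)(b_1+\dots+b_j)\le\rho'(b_j+1)\qquad\text{for all }j.$$

Put $q_j=b_{j+1}/b_j$ and $z_j=(b_1+\dots+b_j)/b_j$. Then

$$q_j+(1+\gamma)z_j\le\rho'+o(1),\qquad z_{j+1}=1+z_j/q_j.$$

The numbers $q=\limsup q_j$ and $z=\liminf z_j$ are finite and satisfy $z\ge1+z/q$. Hence $q>1$ and $z\ge q/(q-1)$. Therefore

$$\rho'\ge q+(1+\gamma)z\ge\frac{q(q+\gamma)}{q-1}\ge\rho_\gamma.$$

*Randomized lower bound.* Put $w_k=1/(k(k+1))$ for $k<r$, and $w_r=1/r$. Then $\sum_{k\ge x}w_k=1/x$ for $x\in[r]$, and $\sum_kkw_k\le\ln r+1$. For any schedule, with $k_{s+1}=r+1$,

$$\frac{b_j+\gamma b_{j-1}}{k_j}\ge\Big(1-\frac2{k_{j+1}}\Big)\Big(\frac{k_{j+1}}{k_j}+\gamma\Big)\ge\bar\rho_\gamma\int_{k_j}^{k_{j+1}}\Big(1-\frac2t\Big)\frac{dt}t.$$

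The second inequality uses (6) and $k_{j+1}\ge2$. Summing over $j$ gives

$$\sum_{k=1}^rw_k\Phi_\gamma(k)\ge\bar\rho_\gamma(\ln r-2). \tag{11}$$

Apply Theorem 2(ii) to each realization of a random path and take expectations. The ratio is at least $\bar\rho_\gamma(\ln r-2)/(\ln r+1)$, which tends to $\bar\rho_\gamma$. ∎

### G. Proof of Theorem 4

Keep $\delta$ and $\epsilon$ from Section III, but now put $N=r^2$ and $\mu=\epsilon/(2Cr^2)$. Index the rows by $(t,i)$ and the columns by $(l,c)$, both in $[N]\times[r]$. Observe two kinds of positions:

- those with $l=t$ and $i\le c$, with target $\mu^c$;
- those with $l\ne t$ and $l>t-i$, with target $0$.

Define

$$Y_k\big((t,i),(l,c)\big)=\mathbb 1[i\le k]\;\mathbb 1[l\equiv t\bmod k]\;\theta^{\,l-t}\mu^c,\qquad X=Y_r.$$

Then $\operatorname{rank}Y_k\le k$. As $\theta\to0$, the observed entries of $Y_k$ tend to their targets, except where $l=t$ and $c\ge i>k$. So the limits of $\|X-Y_k\|_\Omega$ strictly decrease in $k$ and are at most $r^2\mu^{k+1}$. For small $\theta$ we obtain a benchmark, and every fit with residual at most $C\|X-Y_k\|_\Omega$ is within $\epsilon\mu^k$ of every target.

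Take a path in $\mathcal A$. We may assume that all $\tau_k$ are finite. Form a matrix $Z$ whose columns of level $k$ are those of $\mu^{-k}M_{\tau_k}$. Its observed entries are within $\epsilon$ of $1$ or $0$, according to their kind. Because the left factors are frozen, its columns of level at most $k$ have rank at most $\tau_k$.

For each $t$, choose a gap $h=h(t)\le r^3+1$ for the numbers $Z((t,i),(t,k))$, as in Step 1 of Appendix B. Let $b^t(k)\ge k$ be the greatest $i$ for which this entry is large. Iterating $b_j=b^t(k_j)$ gives a schedule, whose cost we denote by $\Phi_0^t$.

Fix $k$. For $a\in[r]$, use the schedule of $t$ to define

$$J_{t,a}=\{j:k_j\le k,\ b_j\ge a\}=\{j_1<\dots<j_q\}.$$

If this set is nonempty, form the block at index $t$ with row levels $b_{j_1},k_{j_2},\dots,k_{j_q}$ and column levels $k_{j_1},\dots,k_{j_q}$. All its row levels are at least $a$. It is entrywise within $\delta^{h+1}$ of $\Delta\operatorname{diag}(f,1,\dots,1)$ for some $|f|>\delta^h$. Its smallest singular value is therefore at least

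$$\delta^h/2-r\delta^{h+1}\ge\delta^h/4>r^2\epsilon.$$

For an integer $x$, combine the blocks of the pairs $(t,a)=(x+a,a)$ with $a\in[r]$ and $x+a\in[N]$. Entries between different blocks are observed with target zero, because $x+a'>x+a-i$ when $i\ge a$ and $a'\ge1$. The combined matrix has order at most $r^2$, so these entries have spectral norm at most $r^2\epsilon$. The matrix is thus invertible, and

$$\tau_k\ge\sum_{a:\,x+a\in[N]}|J_{x+a,a}|.$$

Sum this over $1-r\le x\le N-1$. Each pair $(t,a)$ occurs once, and $\sum_a|J_{t,a}|=\Phi_0^t(k)$. Hence

$$\tau_k\ge\frac1{N+r-1}\sum_{t=1}^N\Phi_0^t(k)\ge\frac r{r+1}\cdot\frac1N\sum_{t=1}^N\Phi_0^t(k).$$

The schedules do not depend on $k$. Multiply by $w_k$, sum over $k$, apply (11) with $\gamma=0$, and take expectations. Dividing by $\sum_kkw_k\le\ln r+1$ gives the stated bound. ∎
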